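# When to Keep the Pairs: A Sharp Attrition Threshold for Stratified Experiments with Logarithmically Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairs match units more tightly than larger strata, but attrition breaks them more easily. Heß and Schmidt (2026) show how to weight the singletons that attrition leaves behind, and they leave open whether pairs analyzed in this way are preferable to larger strata. We answer this question asymptotically in a multivariate version of their simulation model. There are $N$ units, a constant treatment effect, and independent attrition at rate $q$. The outcome is linear in $d$ i.i.d. covariates of equal expected importance, and $d$ grows in proportion to $\log N$. First, we find the smallest limiting variance achievable by any stratification that treats half of each stratum, combined with any linear unbiased estimator that uses the covariates only through the strata. Second, we show that optimally weighted pairs attain this bound if and only if $q$ is at most a threshold $q^*$. For Gaussian covariates, $q^*\ge\kappa\lim N^{-2/d}$ whatever their predictive power, and the constant $\kappa=(2^{1/3}-1)(2+\sqrt3)/2\approx0.485$ is best possible. Finally, for Gaussian covariates and any positive attrition rate, we construct a pairwise design that strictly beats the bound once its analysis may use a second, coarser grouping.

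## 1 Introduction

Pairwise randomization has strong optimality properties when all outcomes are observed. Bai (2022) shows that a suitable pairing minimizes the mean squared error of the difference in means among all stratifications that treat half of each stratum. When attrition is expected, however, Glennerster and Takavarasha (2013) recommend strata of at least four units, because a pair that loses one member no longer contains a comparison.

Heß and Schmidt (2026) remove part of this objection. They combine complete pairs and singletons by inverse-variance weighting and obtain a test whose asymptotic power is at least that of the paired and two-sample $t$-tests. But the same kind of weighting is available in larger strata, where it goes back to Yates (1940). The choice of design therefore remains. Heß and Schmidt examine it in one simulation and ask for general rules that weigh tighter matching against the loss of within-stratum comparisons.

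Such a rule requires knowing how much match quality is lost when strata grow. With a fixed number $d$ of covariates, strata of any fixed size can be matched perfectly in the limit, so pairs have no first-order advantage (Bai et al. 2025). Our starting observation is that the advantage is of first order when $d$ is proportional to $\log N$, and that it can then be computed exactly for every stratum size.

We build on recent work on attrition and on the limits of matching. Bai et al. (2024) derive the estimands of paired and stratified analyses under attrition; their concern is identification. Closest to our regime is Cytrynbaum (2026a). He shows, without attrition, that no pairing rule brings the worst-case excess variance of the unadjusted estimator below order $N^{-2/d}$, even for linear outcomes. Cytrynbaum (2026b) gives a fast algorithm for larger matched groups, with a guarantee that becomes uninformative once $d$ is of order $\log N$. Bounds up to constants cannot rank stratum sizes in this regime, because the sizes differ only in the constants.

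Our computation of these constants borrows from information theory. It uses a multi-marginal form of information-constrained optimal transport (Bai, Wu, and Özgür 2023), whose two-marginal form Liu (2026) relates to maxima over random codebooks. To construct strata, we combine a second-moment covering argument in the style of El Gamal and van der Meulen (1981) with a rounding theorem of Kahn (1996).

We make three contributions. All are asymptotic and concern the linear, constant-effect model of Section 2.

First, for any distribution of the i.i.d. covariates with finite variance, we give a sharp efficiency bound over all stratifications into even-sized, half-treated strata and all linear unbiased estimators based on those strata. Stratum sizes may be unequal, unbounded, and chosen from the covariates.

Second, we show that the estimator of Heß and Schmidt, applied to minimum-distance pairs, attains the bound exactly up to a threshold attrition rate. For Gaussian covariates we give a rule, with a sharp constant, that depends only on the limit of $N^{-2/d}$. We also show that when the covariates are weak, the best stratum size jumps from two to a large value and passes over four.

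Third, for Gaussian covariates and positive attrition, we show that a pairwise design analyzed with one additional level of grouping beats every single-level stratification.

Section 2 sets up the model and derives the bound. Section 3 presents the threshold and the two-level design, and Section 4 discusses limitations. Proofs are in the appendix.

## 2 Setting

### 2.1 Model and data generating process

There is an even number $N$ of units. Unit $i$ has covariates $X_i\in\mathbb R^d$. All $Nd$ entries of the covariate matrix $X$ are i.i.d. draws from a distribution $\mu$ with mean zero and variance one. Potential outcomes are
$$Y_i(0)=\alpha+\beta'X_i+\varepsilon_i,\qquad Y_i(1)=Y_i(0)+\tau .$$
The vectors $\beta$ and $\varepsilon$ are independent of each other and of everything else. They have mean zero and covariance matrices $(\rho/d)I$ and $(1-\rho)I$. Outcomes thus have variance one, and $\rho\in(0,1)$ is the share explained by the covariates. The random $\beta$ describes a researcher who does not know which covariates matter. Since $\beta$ may be uniform on a sphere, our lower bounds on variance also apply to the worst case over fixed $\beta$ with $|\beta|^2=\rho$.

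A *stratification* is a partition of the units into strata of even sizes. It may depend in any way on $X$ and on external randomness. Half of each stratum is treated, uniformly at random and independently across strata. We write $Z_i=1$ for treatment and $Z_i=-1$ for control.

Each unit attrits with probability $q\in[0,1)$, independently of the other units and of everything else. We write $p=1-q$ and let $O$ be the set of observed units. A subscript $O$ denotes a subvector or a principal submatrix.

All limits hold $\mu,\rho,q$ fixed and let $N\to\infty$ with
$$\frac{\log N}{d}\to c\in(0,\infty),\qquad\text{so that}\qquad N^{-2/d}\to\theta:=e^{-2c}\in(0,1).$$
Statements about groups of a common size $k$ refer to $N$ divisible by $k$.

### 2.2 Considered estimators

A *stratum-based estimator* has the form $\hat\tau=\sum_{i\in O}w_iY_i$, subject to two conditions.

- The weights are a function of the partition, $Z$ and $O$. Relabeling the units relabels the weights.
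- The weights sum to $1$ over treated units and to $-1$ over controls.

The function may be chosen with knowledge of all population parameters. If one arm is entirely unobserved, which has probability at most $2q^{N/2}$, we set $w=0$. The class contains the difference in means, the strata fixed-effects estimator (replaced by the difference in means where undefined), and the oracle weighted regression of Heß and Schmidt.

We measure performance by
$$V=E\Big[\Big(\sum_{i\in O}w_iY_i(0)\Big)^2\Big],\qquad \mathrm{Eff}=\frac{4}{NpV}.$$
Here $V$ is the mean squared error with the exceptional event left out. Complete randomization with the difference in means has $\mathrm{Eff}\to1$.

The *random-effects estimator* with parameter $r$ is generalized least squares (GLS) on a constant and treatment, with working correlation $r$ within strata and zero across strata. Its precision is governed by an elementary calculation.

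**Lemma 1 (Precision of one stratum).** Let $k$ be even, and let $\Sigma$ be the $k\times k$ matrix with unit diagonal and off-diagonal entries $r\in(-\frac1{k-1},1)$. In a stratum of size $k$, $E[Z_O'\Sigma_O^{-1}Z_O]=kp\,e_k(r)$, where
$$e_k(r)=1+\frac{r}{1-r}\Big(1-q\,E\frac1{1+rB}\Big),\qquad B\sim\mathrm{Binomial}(k-2,p).$$
The function $e_k$ is at most $1$ for $r\le0$. For $r\ge0$ it is increasing, and
$$0\le\frac1{1-r}-e_k(r)\le\frac{q}{(k-1)p(1-r)}.\tag{1}$$

*Proof.* See Appendix A.1.

For pairs, $e_2(r)=(1-qr)/(1-r)$, which reproduces the oracle variance in Proposition 4 of Heß and Schmidt. At a common $r>0$, strata of four beat pairs for every $q>0$. In their one-covariate simulation the two correlations are nearly equal, but the strata of four are analyzed with fixed effects. Once both designs are weighted, any advantage of pairs must come from a larger $r$.

### 2.3 Asymptotic efficiency as a function of stratum size

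The *minimum-distance stratification* of size $k$ minimizes the sum of squared Euclidean distances within strata, among partitions into strata of size $k$. Equivalently, it maximizes $\bar s$, the average of $X_i'X_j/d$ over distinct units in the same stratum.

For $k\ge2$, define
$$s_k=\max\Big\{E_Q[U_1U_2]:\ Q\text{ exchangeable on }\mathbb R^k\text{ with marginals }\mu,\ \ \mathrm{KL}(Q\,\|\,\mu^{\otimes k})\le(k-1)c\Big\},$$
where KL is relative entropy. The constraint reflects that a unit has about $N^{k-1}$ possible sets of partners, and that this freedom is spread over $d$ covariates.

**Proposition 1 (Best attainable match quality).** For each even $k$, the minimum-distance stratification of size $k$ satisfies $E[\bar s]\to s_k$. The sequence $s_k$ is nonnegative and nonincreasing, and $s_2>0$. If $\mu$ is standard normal, $s_k$ is the unique solution in $(0,1)$ of
$$(1-s)\,\big(1+(k-1)s\big)^{1/(k-1)}=\theta .\tag{2}$$

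*Proof.* See Appendix A.2.

With Gaussian covariates, match quality falls from $s_2=\sqrt{1-\theta}$ for pairs toward $1-\theta$ for very large strata. In general, put
$$r_k=\rho s_k,\qquad e_k^*=e_k(r_k),\qquad e^*=\sup_{k\text{ even}}e_k^* .$$

**Proposition 2 (Efficiency bound over all stratifications).**

(a) Every sequence of stratifications and stratum-based estimators satisfies $\limsup\mathrm{Eff}\le e^*$. If all strata have the same fixed size $k$, then $\limsup\mathrm{Eff}\le e_k^*$.

(b) For each even $k$, the minimum-distance stratification of size $k$ and the random-effects estimator with parameter $r_k$ give $\mathrm{Eff}\to e_k^*$. For $k=2$, so does the weighted regression of Heß and Schmidt with $r=r_2$.

*Proof.* See Appendix A.3.

In particular, nothing is gained by mixing sizes, for instance by pairing the units that have a close neighbor and pooling the rest.

## 3 Results and Discussion

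### 3.1 Illustration

Table 1 evaluates the limiting formulas for Gaussian covariates with $\rho=1/2$ and $\theta=1/4$, which is the value of $N^{-2/d}$ for 1,024 units and ten covariates. Pairs are best at low attrition. Strata of four overtake them near $q=0.136$, and by $q=0.2$ have themselves been overtaken by strata of eight.

**Table 1.** Limiting efficiency $e_k^*$ relative to complete randomization.

| Size $k$ | $s_k$ | $q=0$ | $q=0.1$ | $q=0.2$ | $q=0.4$ |
|---|---|---|---|---|---|
| 2 | 0.866 | 1.764 | 1.687 | 1.611 | 1.458 |
| 4 | 0.835 | 1.717 | 1.676 | 1.629 | 1.518 |
| 8 | 0.809 | 1.680 | 1.658 | 1.633 | 1.564 |
| 16 | 0.789 | 1.652 | 1.641 | 1.627 | 1.589 |
| $\to\infty$ | 0.750 | 1.600 | 1.600 | 1.600 | 1.600 |

### 3.2 Pairs are optimal exactly up to a threshold

We call pairs *optimal* if $e_2^*=e^*$. In that case no stratification and no stratum-based estimator improves asymptotically on optimally weighted pairs. Otherwise, some larger size strictly beats every pairing with every stratum-based estimator.

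**Proposition 3 (A single threshold).** For every $\mu,\rho,\theta$ there is $q^*\in[0,1]$ such that pairs are optimal if and only if $q\le q^*$. Moreover, for even $k\ge4$, we have $e_2^*\ge e_k^*$ whenever
$$q\le\Big(1-\frac{s_k}{s_2}\Big)\frac{\sqrt{k-1}+1}{\sqrt{k-1}-1}.\tag{3}$$

*Proof.* See Appendix A.4.

The proof identifies $q^*$ as the largest $q\in[0,1]$ at which all the polynomials in (4) are at most one. For Gaussian covariates we can say more.

**Proposition 4 (The threshold for Gaussian covariates).** Let $\mu$ be standard normal, and let $\kappa=(2^{1/3}-1)(2+\sqrt3)/2$.

(a) For all $\rho,\theta,q$, the supremum $e^*$ is attained at a finite size.

(b) For all $\rho,\theta\in(0,1)$,
$$\kappa\,\theta\ \le\ q^*\ <\ \frac{1-\sqrt{1-\theta}}{1-\rho+\rho\theta}.$$

(c) The constant $\kappa$ is best possible. At $\rho=(\sqrt3-1)/2$, we have $q^*/\theta\to\kappa$ as $\theta\to0$.

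(d) Fix $\theta$ and let $\rho\to0$. Then $q^*\to1-\sqrt{1-\theta}$. For any fixed $q$ above this limit, the smallest optimal size tends to infinity. For each fixed even $k\ge4$ and all small enough $\rho$, pairs strictly beat size $k$ at every attrition rate.

*Proof.* See Appendix A.5.

**Remark (A rule that does not require $\rho$).** Part (b) says that, in the limit, pairs are optimal whenever the attrition rate is at most $0.485\,N^{-2/d}$. Up to a factor depending on $\rho$, this condition is also necessary. In Table 1 it guarantees optimality up to $q=0.121$, close to the point where strata of four take over.

### 3.3 Pairs with a second level of grouping outperform every stratification

Proposition 2 concerns procedures that use one partition for both assignment and analysis. Suppose instead that treatment is randomized within pairs, and that the pairs are also collected into groups used only in the analysis. The *two-level estimator* is GLS with one working correlation for partners and another for other members of the same group.

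**Proposition 5 (Dominance of grouped pairs).** Let $\mu$ be standard normal and $\rho,\theta,q\in(0,1)$. There are an even $k\ge4$, a rule for forming pairs and collecting them into groups of $k$ units, and a two-level estimator whose efficiency converges to a limit strictly greater than $e^*$.

*Proof.* See Appendix A.6.

Above $q^*$, therefore, a pairwise design can still beat larger strata, provided that its pairs and groups are chosen together. Assignment remains one coin flip per pair, so the two-level estimator can serve as the statistic in the usual within-pair randomization test.

## 4 Conclusion and discussion

With a linear outcome and logarithmically many independent covariates, the trade-off between pairs and larger strata has an exact asymptotic answer. Optimally weighted pairs are the best stratum-based procedure up to a threshold attrition rate, and they are strictly beaten beyond it. For Gaussian covariates and fixed $\rho$, the threshold is of order $\theta=\lim N^{-2/d}$.

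The results have three main limitations. First, they are limits in which $d$ grows only logarithmically, and we give no error bounds for finite $N$. Table 1 evaluates the limits and is not a simulation. Second, we assume constant effects and covariates that are independent and equally important in expectation. Third, the bound covers linear estimators whose weights are based on the strata. It does not cover outcome-dependent weights or direct regression on the covariates, and the latter can do better in a linear model. Characterizing the best analysis with several nested levels of grouping remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 (Precision of one stratum)

With $n=|O|$,
$$Z_O'\Sigma_O^{-1}Z_O=\frac1{1-r}\Big[n-\frac{r\,(\sum_{i\in O}Z_i)^2}{1+(n-1)r}\Big].$$
Given $n$, the squared sum has mean $n(k-n)/(k-1)$. Also
$$n(k-n)\,P(|O|=n)=k(k-1)pq\,P(B=n-1).$$
The expectation is therefore
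$$\frac{kp}{1-r}\Big[1-q\,E\frac r{1+rB}\Big]=kp\,e_k(r).$$

For $r\ge0$, monotonicity follows from the definition of $e_k$. For the remaining claims, recall that a Binomial$(k-2,\pi)$ variable $B'$ satisfies $\pi E[1/(1+B')]\le1/(k-1)$. Together with $r/(1+rB)\le1/(1+B)$, this gives (1). For $r\le0$, take $B'=k-2-B$. Then $1+rB\ge(1+B')/(k-1)$, so $qE[1/(1+rB)]\le1$ and $e_k(r)\le1$. $\square$

### A.2 Proof of Proposition 1 (Best attainable match quality)

For a law $Q$ on $\mathbb R^k$ and $J\subseteq\{1,\dots,k\}$, let $Q_J$ be its marginal on $J$, and write $\mathrm{KL}_J=\mathrm{KL}(Q_J\|\mu^{\otimes|J|})$.

**Step 1: Properties of $s_k$.** The feasible set is weakly compact, since the marginals are fixed and relative entropy is lower semicontinuous. The objective $1-\frac12E_Q(U_1-U_2)^2$ is upper semicontinuous, so the maximum is attained.

The product law shows that $s_k\ge0$. To see that $s_2>0$, use the density $1+g(u_1)g(u_2)$ relative to $\mu^{\otimes2}$, where $g$ is centered, uniformly small, and satisfies $E[Ug(U)]\ne0$.

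For feasible $Q$, the increment $\mathrm{KL}_{\{1,\dots,j\}}-\mathrm{KL}_{\{1,\dots,j-1\}}$ is the mutual information between $U_j$ and $(U_1,\dots,U_{j-1})$. By exchangeability it is nondecreasing in $j$. Hence, as in Han (1978),
$$\mathrm{KL}_J\le(|J|-1)c\quad\text{for every nonempty }J .$$
In particular, $s_k$ is nonincreasing.

If $\mu$ is standard normal and $Q$ has correlation matrix $G$, then $\mathrm{KL}(Q\|\mu^{\otimes k})\ge-\frac12\log\det G$, with equality for Gaussian $Q$. With common correlation $s$, we have $\det G=(1-s)^{k-1}(1+(k-1)s)$. This decreases strictly from $1$ to $0$ on $[0,1]$, which gives (2).

**Step 2: No stratification matches better.** For a stratum $A$, let $a(A)$ be the average of $|X_i-X_l|^2/(2d)$ over distinct $i,l\in A$.

**Lemma 2.** For every fixed $j\ge2$ and every sequence of stratifications,
$$E\sum_{A:\,|A|\ge j}|A|\,\big(1-s_j-a(A)\big)_+=o(N).$$

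*Proof.* Suppose not. Draw a unit $i_1$ uniformly and independently of everything else. Then there are $\epsilon,\delta>0$ such that, along a subsequence, the following event $F$ has probability at least $\delta$: the stratum $A$ of $i_1$ has $|A|\ge j$ and $a(A)\le1-s_j-\epsilon$. On $F$, draw $i_2,\dots,i_j$ without replacement from the rest of $A$.

The law of $(X_{i_1},\dots,X_{i_j})$ given $F$ is exchangeable. There are at most $N^j$ index tuples, and each is chosen with probability at most $1/N$ given $X$. This law therefore has density at most $N^{j-1}/\delta$ relative to $\mu^{\otimes jd}$. Likewise, the law of $X_{i_1}$ given $F$ has density at most $1/\delta$.

Let $Q_N$ be the law on $\mathbb R^j$ obtained by reading the same uniformly chosen coordinate of the $j$ vectors. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
$$\mathrm{KL}(Q_N\|\mu^{\otimes j})\le\frac{(j-1)\log N+\log(1/\delta)}{d}.$$
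For the same reason, each marginal of $Q_N$ has relative entropy at most $\log(1/\delta)/d\to0$ with respect to $\mu$. So $(Q_N)$ is tight, and any weak limit $Q$ is feasible in the definition of $s_j$.

By lower semicontinuity, $\frac12E_Q(U_1-U_2)^2\le1-s_j-\epsilon$. Thus $E_Q[U_1U_2]\ge s_j+\epsilon$, a contradiction. $\square$

When all strata have size $k$, $E[\bar s]$ equals one minus the expected average of $a(A)$. Lemma 2 gives $\limsup E[\bar s]\le s_k$.

**Step 3: Constructing strata.** We use the fractional form of the Frankl–Rödl–Pippenger theorem.

*Rounding theorem (Kahn 1996).* For every $k$ and $\epsilon>0$ there is $\gamma>0$ such that the following holds for large $N$. Suppose nonnegative weights $t_A$ on the $k$-subsets of an $N$-set satisfy $\sum_{A\ni i}t_A\le1$ for all $i$, and $\sum_{A\ni i,l}t_A\le\gamma$ for all $i\ne l$. Then there are at least $\sum_At_A-\epsilon N$ pairwise disjoint subsets of positive weight.

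**Lemma 3.** Let $Q$ be a law on $\mathbb R^k$, not necessarily exchangeable, with marginals $\mu$ and correlation matrix $G$. Suppose $\mathrm{KL}_J\le(|J|-1)c$ whenever $|J|\ge2$. Then the units can be arranged into ordered $k$-tuples $(i_1,\dots,i_k)$ so that $E\hat G\to G$, where $\hat G$ is the average over tuples of the matrix $(X_{i_a}'X_{i_b}/d)_{a,b}$.

*Proof.* Mixing $Q$ with a small amount of $\mu^{\otimes k}$ makes all the inequalities strict and changes $G$ arbitrarily little. By a diagonal argument, we may therefore assume that $\mathrm{KL}_J<(|J|-1-\delta)c$ for some $\delta>0$ and all $|J|\ge2$.

Fix $\epsilon>0$. Let $L_J$ be the density of $Q_J^{\otimes d}$ relative to the product measure, and let $L=L_{\{1,\dots,k\}}$. Let $\mathcal T$ be the set of $(x_1,\dots,x_k)$ such that

- $L_J\le N^{|J|-1-\delta}$ for all $|J|\ge2$, and
- $|x_a'x_b/d-G_{ab}|\le\epsilon$ for all $a,b$.

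By the law of large numbers, $Q^{\otimes d}(\mathcal T)\to1$.

Each unit lies in $M=k(N-1)!/(N-k)!$ ordered tuples of distinct units. Give tuple $A$ the weight $t_A=L(X_A)1\{X_A\in\mathcal T\}/M$, and put
$$t_i=\sum_{A\ni i}t_A,\qquad t_{il}=\sum_{A\ni i,l}t_A .$$
Then $Et_i=Q^{\otimes d}(\mathcal T)\to1$.

Suppose $A$ and $A'$ share exactly $j$ units, and that these occupy the positions $J$ in $A'$. Integrating $Mt_{A'}$ over the other units of $A'$ gives at most $1$ if $j=1$. If $j\ge2$, it gives at most $L_J1\{L_J\le N^{j-1-\delta}\}$. So $M^2E[t_At_{A'}]$ is at most $1$ in the first case and at most $N^{j-1-\delta}$ in the second. Of the $M^2$ pairs of tuples containing $i$, a fraction $O(N^{1-j})$ share exactly $j$ units. Therefore
$$Et_i^2\le1+O(N^{-\delta}),\qquad\sum_{l\ne i}Et_{il}^2=O(N^{-\delta}).$$
In particular, $t_i\to1$ in $L^2$.

Take $\gamma$ from the rounding theorem. Delete every tuple that contains a unit with $t_i>1+\epsilon$ or two units with $t_{il}>\gamma$. The deleted weight is at most
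$$\sum_it_i1\{t_i>1+\epsilon\}+\gamma^{-1}\sum_{i<l}t_{il}^2,$$
which has expectation $o(N)$. Divide the remaining weights by $1+\epsilon$ and sum them over the orderings of each subset. The rounding theorem applies, and the expected total weight is $N/(k(1+\epsilon))-o(N)$. We obtain disjoint tuples with $X_A\in\mathcal T$ that leave out, in expectation, at most $(k+1)\epsilon N+o(N)$ units.

Arrange the leftover units arbitrarily. We have $|X_i'X_l|\le(|X_i|^2+|X_l|^2)/2$, and the averages $|X_i|^2/d$ are uniformly integrable. The contribution of the leftover units to $E\hat G$ therefore vanishes as $N\to\infty$ and then $\epsilon\to0$. Letting $\epsilon\to0$ slowly proves the lemma. $\square$

By Step 1, Lemma 3 applies to a maximizer in the definition of $s_k$. It gives a stratification with $E[\bar s]\to s_k$. The minimum-distance stratification does at least as well for every $X$. Together with Step 2, this proves Proposition 1. $\square$

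### A.3 Proof of Proposition 2 (Efficiency bound)

**Part (a).**

**Step 1: Symmetrize.** Condition on $X$ and the partition. The covariance matrix of $Y(0)$ is $(1-\rho)I+\rho XX'/d$. Let $\bar\Sigma$ be its average over all permutations of the units that map strata to strata. The conditional law of $w$ is invariant under these permutations, so $V=E[w'\bar\Sigma w]$.

Put $\mathcal I=Z_O'\bar\Sigma_O^{-1}Z_O$. When both arms are observed, $w'Z=2$, and Cauchy–Schwarz gives $w'\bar\Sigma w\ge4/\mathcal I$. A second application gives $V\ge4(1-o(1))/E\mathcal I$. It suffices to bound $E\mathcal I/(Np)$. Note that $\bar\Sigma\succeq(1-\rho)I$, so $\mathcal I\le N/(1-\rho)$.

Call the $N_k$ units in strata of size $k$ *class $k$*. Within this class, $\bar\Sigma$ has a value $v_k$ on the diagonal, a value $u_k$ within strata, and a value $b_k$ across strata. Between any two classes it is constant. If $a_k$ is the average of $a(A)$ over class $k$, then
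$$v_k-u_k=1-\rho+\rho a_k .$$

**Step 2: Remove the covariances across strata.** Fix an even $K$ and $\delta>0$. Call a nonempty class *large* if $k>K$, *regular* if $k\le K$ and $N_k\ge\delta N$, and *rare* otherwise. Define a block-diagonal matrix $\Sigma^\circ$ with one block per stratum:

- In a regular class, the block has diagonal entries $v_k-b_k$ and off-diagonal entries $u_k-b_k$.
- In a large class, it is $(v_k-u_k)I$.
- In a rare class, it is $I$.

For large $N$, each regular class has at least two strata. The eigenvalues of its blocks are then eigenvalues of $\bar\Sigma$, belonging to contrasts within strata and to contrasts between strata of the class. Hence $\Sigma^\circ\succeq(1-\rho)I$.

Every column of $\bar\Sigma-\Sigma^\circ$ is constant on each regular class and on each stratum of a large class. The rank of this matrix is therefore at most
$$R=K+N/K+K\delta N .$$
It follows that $\bar\Sigma_O^{-1}-(\Sigma_O^\circ)^{-1}$ has rank at most $R$ and eigenvalues at most $1/(1-\rho)$. Conditionally, $Z$ is independent of $O$ and $E[ZZ']\preceq2I$. Replacing $\bar\Sigma$ by $\Sigma^\circ$ thus lowers the conditional mean of $\mathcal I$ by at most $2R/(1-\rho)$.

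**Step 3: Bound each class.** For a regular class,
$$|v_k-1|\le\frac1{\delta N}\sum_i\Big|\frac{|X_i|^2}d-1\Big|,\qquad|b_k|\le\frac1{\delta N(\delta N-K)}\sum_{i\ne l}\frac{|X_i'X_l|}d .$$
The sums run over all units, and both bounds tend to zero in mean because $d\to\infty$. Lemma 2 gives $a_k\ge1-s_k-o_P(1)$. Each block is therefore $1+o_P(1)$ times a matrix of the form in Lemma 1, with $r\le r_k+o_P(1)$. By that lemma, the class contributes at most $N_kp\,(e_k^*+o_P(1))$ to the conditional mean of $Z_O'(\Sigma^\circ_O)^{-1}Z_O$.

A large class contributes $N_kp/(1-\rho+\rho a_k)$. The function $a\mapsto1/(1-\rho+\rho a)$ is decreasing and Lipschitz on $[0,\infty)$. Lemma 2 with $j=K$, followed by (1), bounds the total contribution of the large classes by
$$\sum_{k>K}\frac{N_kp}{1-r_K}+o_P(N)\ \le\ \sum_{k>K}N_kp\Big(e_K^*+\frac q{(K-1)p(1-\rho)}\Big)+o_P(N).$$
The rare classes contribute at most $K\delta N$.

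**Step 4: Conclude.** Since $\mathcal I/N$ is bounded, we may take expectations:
$$\limsup\frac{E\mathcal I}{Np}\le e^*+C\Big(\frac1K+K\delta\Big),$$
where $C$ depends only on $\rho$ and $q$. Let $\delta\to0$ and then $K\to\infty$. If all strata have size $k$, there is a single regular class once $K\ge k$, and $e^*$ can be replaced by $e_k^*$. $\square$

**Part (b).** We prove a more general statement, which is used again in A.6.

**Lemma 4.** Suppose the units are arranged into ordered $k$-tuples with $E\hat G\to G$, a correlation matrix. Let assignments be i.i.d. across tuples, independent of $X$ and of the arrangement, and symmetric under $Z\mapsto-Z$. Suppose $G$ and the assignment law are invariant under a transitive group of permutations of the $k$ positions. Put
$$\Sigma=(1-\rho)I+\rho G,\qquad\mathcal P(G)=E[Z_O'\Sigma_O^{-1}Z_O],$$
where the expectation refers to one tuple. Then GLS on a constant and treatment, with working covariance $I\otimes\Sigma$, has $\mathrm{Eff}\to\mathcal P(G)/(kp)$.

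*Proof.* Index the units by tuple and position. The weights are then independent of the untreated outcomes, so $V=E[w'\Omega w]$ with $\Omega=(1-\rho)I+\rho E[XX']/d$ in this indexing.

The law of $w$ is unchanged by permuting the tuples and by applying the group separately within each tuple. We may average $\Omega$ over these operations. The result has identical diagonal blocks $\Sigma+o(1)$ and a single value $b$ elsewhere. Since $\mathbf 1'\Omega\mathbf 1=N$ under any indexing, $b=O(1/N)$. Since $w'\mathbf 1=0$, we may subtract $b\mathbf 1\mathbf 1'$. Thus
$$V=(1+o(1))\,E[w'(I\otimes\Sigma)w].$$

When both arms are observed,
$$w'(I\otimes\Sigma)w=\frac4{T_{ZZ}-T_{Z1}^2/T_{11}},$$
where $T_{ZZ},T_{Z1},T_{11}$ are the sums over tuples of $Z_O'\Sigma_O^{-1}Z_O$, $Z_O'\Sigma_O^{-1}\mathbf 1$ and $\mathbf 1'\Sigma_O^{-1}\mathbf 1$. Their summands are bounded and i.i.d., with means $\mathcal P(G)>0$, zero, and a positive constant.

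By Hoeffding's inequality, for any $\epsilon>0$ the quadratic form is within a factor $1\pm\epsilon$ of $4k/(N\mathcal P(G))$, except with exponentially small probability. It never exceeds its value at the difference-in-means weights, which is at most $2k$. The claim follows. $\square$

Order each minimum-distance stratum at random. By Proposition 1, $E\hat G$ converges to the correlation matrix with off-diagonal entries $s_k$. Lemmas 1 and 4 give $\mathrm{Eff}\to e_k^*$.

For the weighted regression of Heß and Schmidt, suppose there are $n_2$ complete pairs, $n_T$ treated singletons and $n_C$ control singletons. Then
$$w'(I\otimes\Sigma)w=\Big[\frac{n_2}{2(1-r_2)}+\frac{n_Tn_C}{n_T+n_C}\Big]^{-1},$$
with $0/0=0$. This is at most $2$ when both arms are observed. The same proof gives the limit $p/(1-r_2)+q=e_2^*$. $\square$

### A.4 Proof of Proposition 3 (A single threshold)

Fix an even $k\ge4$. Write $m=k-2$, $r=r_k$ and $\Delta_k=1-s_k/s_2$. Since $e_2^*-1=pr_2/(1-r_2)>0$, we have $e_2^*\ge e_k^*$ exactly when
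$$f_k(q):=\frac{e_k^*-1}{e_2^*-1}\le1 .$$

**Step 1: Monotonicity.** Let $W=e^{-r\xi}$, where $\xi$ is standard exponential and independent of $B$. Then $1/(1+rB)=E[W^B\mid B]$, so $E[1/(1+rB)]=E(q+pW)^m$. Summing a geometric series gives
$$f_k(q)=\frac{r(1-r_2)}{r_2(1-r)}\Big(1+q\,E\Big[(1-W)\sum_{j=0}^{m-1}\big(W+q(1-W)\big)^j\Big]\Big).\tag{4}$$
This is a polynomial in $q$ with nonnegative coefficients. Its first factor equals $1-\Delta_k/(1-r)\in[0,1]$, so $f_k(0)\le1$. The set of $q\in[0,1]$ at which every $f_k$ is at most one is therefore an interval $[0,q^*]$.

**Step 2: The sufficient condition.** Jensen's inequality gives $E[1/(1+rB)]\ge1/(1+rpm)$. Hence
$$f_k(q)\le\Big(1-\frac{\Delta_k}{1-r}\Big)\frac{1+rm}{1+rpm}.\tag{5}$$
The right side is at most one if $q\,rm(1-r)/(1+rm)\le\Delta_k$. With $y=1+rm$ and $x=\sqrt{k-1}$,
$$\frac{rm(1-r)}{1+rm}=\frac{x^2+1-y-x^2/y}{x^2-1}\le\frac{x-1}{x+1},$$
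because $y+x^2/y\ge2x$. So (3) suffices. $\square$

### A.5 Proof of Proposition 4 (Gaussian covariates)

**Part (a).** Equation (2) gives $1-\theta\le s_k<1$. Hence $\log(1+(k-1)s_k)=\log k+O(1)$, and
$$s_k=1-\theta+\theta\,\frac{\log k}k+O(1/k).$$
By (1), $e_k^*=1/(1-\rho s_k)+O(1/k)$. Thus $e_k^*$ converges to $e_\infty^*=1/(1-\rho+\rho\theta)$ and exceeds this limit for large $k$. The supremum is therefore attained, and $e^*>e_\infty^*$.

**Part (b).** Since $s_2^2=1-\theta$,
$$e_2^*-1=\frac{p\rho s_2}{1-\rho s_2},\qquad e_\infty^*-1=\frac{\rho s_2^2}{1-\rho s_2^2}.$$
These are equal at $q=(1-s_2)/(1-\rho s_2^2)<1$. Pairs are not optimal there, because $e^*>e_\infty^*$. This proves the upper bound. The lower bound takes two steps.

**Step 1: The loss in match quality.** Put $n=k-1\ge3$ and $\gamma_k=k^{-1/n}-\frac12$. We claim that
$$\Delta_k\ge\gamma_k\theta .\tag{6}$$
Write $s=s_k$ and $y=1+ns$, and regard $u=s^2$ as a function of $t=1-\theta\in[0,1]$. Differentiating (2) gives $dt/ds=ks\,y^{1/n-1}$. Therefore
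$$u'(t)=\frac2k\,y^{1-1/n},\qquad u''(t)=\frac{2(n-1)}{k^2}\cdot\frac ys\cdot y^{-2/n}.$$
Both $y/s$ and $y^{-2/n}$ decrease in $s$, so $u''$ decreases in $t$. Also $u(0)=0$, $u(1)=1$ and $u'(1)=1+2\gamma_k$. Taylor's formula at $t=1$ reads
$$u(1-\theta)=1-(1+2\gamma_k)\theta+\theta^2h(\theta),\qquad h(\theta)=\int_0^1(1-v)\,u''(1-v\theta)\,dv .$$
The function $h$ is increasing. Since $u(0)=0$, it tends to $2\gamma_k$ as $\theta\to1$. Hence
$$s_k^2\le(1-\theta)(1-2\gamma_k\theta)\le s_2^2\,(1-\gamma_k\theta)^2,$$
which proves (6).

**Step 2: Minimize over $k$.** Let $x=\sqrt n$. By (3) and (6), it suffices to show that $\gamma_k(x+1)/(x-1)\ge\kappa$ for every even $k\ge4$. For $k=4$ this holds with equality.

For $k\ge6$ we have $x\ge2$, and so $n+2\ge3x$. The first four terms of the binomial expansion give
$$\Big(1+\frac1x\Big)^n\ge1+x+\frac{n-1}2+\frac{(n-1)(n-2)}{6x}=\frac{n+1}2\Big(1+\frac{n+2}{3x}\Big)\ge k .$$
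Thus $k^{-1/n}\ge x/(x+1)$, and $\gamma_k(x+1)/(x-1)\ge\frac12>\kappa$.

**Part (c).** As $\theta\to0$, equation (2) gives $s_2=1-\theta/2+o(\theta)$ and $s_4=1-4^{-1/3}\theta+o(\theta)$. So $\Delta_4=\gamma_4\theta+o(\theta)$ and $r_4\to\rho$. Fix $\kappa'>0$. Using $E[1-W^2]=2r_4/(1+2r_4)$ in (4),
$$f_4(\kappa'\theta)=1+\frac\theta{1-\rho}\Big(\kappa'\,\frac{2\rho(1-\rho)}{1+2\rho}-\gamma_4\Big)+o(\theta).$$
At $\rho=(\sqrt3-1)/2$, the fraction multiplying $\kappa'$ equals $1/(2+\sqrt3)$. For every $\kappa'>\kappa=(2+\sqrt3)\gamma_4$, we thus have $q^*<\kappa'\theta$ when $\theta$ is small. With part (b), this gives $q^*/\theta\to\kappa$.

**Part (d).** Inequality (5) implies
$$f_k(q)\le\frac{s_k}{s_2}\,\min\Big\{\frac1p,\ 1+(k-2)\rho\Big\}.$$
The ratio $s_k/s_2$ does not depend on $\rho$, and it is below one for $k\ge4$ by (6). For fixed $k$ and small $\rho$, it follows that $f_k(q)<1$ for all $q$.

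Suppose $q<1-s_2$. Then $s_k/s_2\to s_2<p$, so $f_k(q)<1$ for all $k$ beyond a cutoff that does not depend on $\rho$. The finitely many other sizes are covered by the preceding paragraph. Hence pairs are optimal for small $\rho$.

Suppose $q>1-s_2$. By part (b), pairs are not optimal for small $\rho$. Every fixed larger size is eventually worse than pairs, so the smallest optimal size diverges. The two cases also give $q^*\to1-s_2$. $\square$

### A.6 Proof of Proposition 5 (Dominance of grouped pairs)

Split the positions $1,\dots,k$ into consecutive pairs, and randomize independently within these pairs. The permutations that preserve the pairing form a transitive group. By Lemmas 3 and 4 with $Q=N(0,G)$, it suffices to find a positive definite correlation matrix $G$, invariant under this group, such that $\mathcal P(G)>kp\,e^*$ and
$$\det G_J\ge\theta^{|J|-1}\quad\text{for every nonempty }J.\tag{7}$$
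By Proposition 4(a), some finite size attains $e^*$.

**Case 1: Size two attains $e^*$.** Take $k=4$, with correlation $s_2$ within each pair and $\eta>0$ across pairs. Condition (7) holds with equality when $J$ is one of the two pairs. For every other $J$ with $|J|\ge2$, it is strict at $\eta=0$. So (7) holds for small $\eta$.

The two pairs have independent signs, so only the two diagonal blocks of $\Sigma_O^{-1}$ contribute to $\mathcal P(G)$. Each block is the inverse of a Schur complement, and so dominates the inverse of the corresponding block of $\Sigma_O$. The domination is strict when the pair has exactly one observed member and the other pair has at least one. This event has positive probability because $0<q<1$. Hence $\mathcal P(G)>4p\,e_2^*$.

**Case 2: A size $k\ge4$ attains $e^*$.** Let $F=\mathbf 1\mathbf 1'-I$ and $G_0=I+s_kF$. Let $M$ be the adjacency matrix of the pairing, and put
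$$H=M-\frac F{k-1},\qquad G_\eta=G_0+\eta H-\eta^{3/2}F .$$

*Feasibility.* At $\eta=0$, condition (7) holds with equality for the full set. It is strict for $2\le|J|<k$, because $(1+(j-1)s_k)^{1/(j-1)}$ decreases strictly in $j$.

The off-diagonal entries of $G_0^{-1}$ are equal and negative. The matrix $H$ has zero diagonal, and its entries sum to zero. Therefore $\operatorname{tr}(G_0^{-1}H)=0$ and $\operatorname{tr}(G_0^{-1}F)<0$. For small $\eta>0$,
$$\log\det G_\eta=\log\det G_0-\eta^{3/2}\operatorname{tr}(G_0^{-1}F)+O(\eta^2)>\log\det G_0 .$$
So $G_\eta$ satisfies (7).

*Precision.* At $G_0$, all balanced assignments give the same expected precision. A stratified design is a mixture of pairwise designs, as observed by Bai (2022), and so $\mathcal P(G_0)=kp\,e_k^*$.

Let $v=\Sigma_O^{-1}Z_O$ at $G_0$, extended by zeros outside $O$. Differentiating the inverse gives
$$\mathcal P(G_\eta)=\mathcal P(G_0)-\eta\rho\,E[v'Hv]+O(\eta^{3/2}).$$
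For $i\in O$,
$$v_i=\frac1{1-r_k}\Big(Z_i-\frac{r_k\sum_{l\in O}Z_l}{1+(|O|-1)r_k}\Big).$$
This has the sign of $Z_i$, because $r_k|O|<1+(|O|-1)r_k$. By symmetry, there are constants $\lambda_+,\lambda_->0$ such that, for $i\ne l$, $E[v_iv_l\mid Z]$ equals $\lambda_+$ if $Z_i=Z_l$ and $-\lambda_-$ otherwise.

Partners always have opposite treatments. Among all $k-1$ other members of a unit's group, $k/2$ have the opposite treatment and $k/2-1$ have the same one. Hence
$$E[v'Hv]=-\frac{k\,(k/2-1)}{k-1}\,(\lambda_++\lambda_-)<0 .$$
It follows that $\mathcal P(G_\eta)>kp\,e^*$ for small $\eta>0$. $\square$
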